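# Adaptive trimming and exact constants for robust uniform mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliveira and Resende proved that trimmed means estimate all expectations in a function class from a heavy-tailed, adversarially contaminated sample. Their error bound consists of the expected supremum of the empirical process and two moment terms, and they asked whether the first term is optimal. We improve their theorem in two ways. First, a trimming level chosen from the data replaces that term by a truncated complexity, which is never larger and can be polynomially smaller. This gives an adaptive, dimension-free rate for random vectors with infinite variance. Second, we find the minimax error in terms of their parameters up to a factor $1+o(1)$, at every contamination level $0<\varepsilon<1/2$. For expected supremum $\mathcal E$ and variances at most $\nu^2$, it is $\mathcal E/(1-2\varepsilon)+\nu\sqrt{2\varepsilon/(1-2\varepsilon)}$, and a trimmed mean attains it.

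## 1 Introduction

Many statistical arguments need a large number of sample averages to be accurate at once. For a family $\mathcal F$ of functions and an i.i.d. sample from $P$, this accuracy is usually measured by

$$\mathsf{Emp}_n(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^nf(X_i)-Pf\Big|.$$

Averages concentrate poorly under heavy tails, and one corrupted observation can ruin them. Catoni [5] showed that other estimators of a single mean have much better deviations. Minsker [17] asked how well one can estimate all the $Pf$ together when a fraction $\varepsilon$ of the data has been replaced by an adversary.

### 1.1 The trimmed mean

The trimmed mean $T_k(f)$ discards the $k$ largest and $k$ smallest observed values of $f$ and averages the others. Let $\nu_p:=\sup_{f\in\mathcal F}\|f-Pf\|_{L^p(P)}$. Oliveira and Resende [18, Theorem 3.1] choose $k$ as a function of $n,\alpha,\varepsilon$ and prove that, with probability at least $1-\alpha$,

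$$\sup_{f\in\mathcal F}|T_k(f)-Pf|\le C_\varepsilon\Big(8\,\mathsf{Emp}_n(\mathcal F)+\inf_{1\le q\le2}\nu_q\Big(\frac{\ln(3/\alpha)}n\Big)^{1-\frac1q}+\inf_{p\ge1}\nu_p\varepsilon^{1-\frac1p}\Big).\tag{1}$$

Here $C_\varepsilon=\max\{768,\,384/(1-2\varepsilon)\}$. The last two terms have the right order when $\varepsilon$ stays away from $1/2$. Remark 2 of [18] asks whether the first term is necessary.

### 1.2 This work

**A smaller complexity term.** Theorem 3.1 replaces $\mathsf{Emp}_n(\mathcal F)$ by the best trade-off between the complexity of a truncated class and the tails that truncation removes. The best truncation level depends on $P$, but the estimator needs no information about $P$. The theorem also improves the growth of the contamination term near $\varepsilon=1/2$, from $(1-2\varepsilon)^{-1}$ to the optimal $(1-2\varepsilon)^{-1/p}$.

**Exact constants.** If a bound may involve only the parameters in (1), then $\mathsf{Emp}_n$ is necessary, and its optimal coefficient is exactly $1/(1-2\varepsilon)$. We also find the optimal coefficient of $\nu_p$ and show that the two costs add (Theorems 3.2 and 3.3).

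**Vector means.** In a Hilbert space with $q<2$ moments we obtain the rate $\nu_q(d_q/n)^{1-1/q}$, where $d_q$ is an unknown effective dimension. Bound (1) can be larger by a factor of order $d_q^{1/q-1/2}$. For general norms, we show that the factor 2 lost in passing from uniform to vector estimation is unavoidable.

### 1.3 More background

Bounds based on $\mathsf{Emp}_n$ or its symmetrized form appear in [8, 15, 17]. The closest precedent for Theorem 3.1 is the master theorem of [18, Theorem 8.1], which builds on Lugosi and Mendelson [16]. It already involves truncated classes, but the trimming level must satisfy a condition that depends on $P$. Our contribution is to attain the best such bound from the data.

Other improvements on $\mathsf{Emp}_n$ use additional information. Bartl and Mendelson [2] obtain a Gaussian width when $L^2(P)$ distances are known up to a constant. Cherapanamjeri et al. [7] find the minimax rate in Euclidean space of known dimension under infinite variance. Høgsgaard and Paudice [11] work under covering assumptions. Aden-Ali et al. [1] show that generic projection estimators can be polynomially suboptimal in $\ell_p$, and tune median-of-means to that geometry.

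Sharp constants are known for one function without contamination [5, 14, 19]. Gupta, Hopkins and Price [10] find the contamination constant in Euclidean space for small $\varepsilon$ and infinite samples. Orders of magnitude near $\varepsilon=1/2$ are studied in [6]. These results do not treat the complexity term of a general class.

### 1.4 Organization

Section 2 fixes notation. Sections 3 and 4 state the results on uniform and vector estimation. Section 5 proves the upper bounds. The appendices contain two lemmata, the lower bounds and the Hilbert space computation.

## 2 Notation and terminology

### 2.1 Basics

The letter $C$ denotes absolute constants that may change from line to line. For $a\le b$, let $\tau_{a,b}(y):=(y\vee a)\wedge b$. We write $\tau_M:=\tau_{-M,M}$, so that $\tau_\infty$ is the identity.

### 2.2 Adversarial contamination

An *$\varepsilon$-contaminated sample* differs in at most $\varepsilon n$ places from an i.i.d. sample $X_{1:n}$ with law $P$. The changes may depend on all of $X_{1:n}$. Rounding $\varepsilon n$ down does not change the model, so we assume it is an integer. Throughout, $\varepsilon\in[0,1/2)$, $\alpha\in(0,1)$, and

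$$m:=\varepsilon n,\qquad N:=n-2m,\qquad t:=\ln(6/\alpha).$$

### 2.3 Compatible measures

As in [18], $P$ and $\mathcal F\subset L^1(P)$ are *compatible* if each $f\in\mathcal F$ is the limit, pointwise and in $L^1(P)$, of a sequence from one fixed countable subfamily. All suprema below may then be taken over that subfamily. We set $\mathcal F^o:=\{f-Pf:f\in\mathcal F\}$ and $\mathcal G:=\mathcal F^o\cup(-\mathcal F^o)$.

### 2.4 Shifted trimmed means

Let $y_{(1)}\le\dots\le y_{(n)}$ be the values of $f$ on a sample $x$. For integers $|s|\le k<n/2$, put

$$T_k^s(f,x):=\frac1{n-2k}\sum_{i=k+1}^{n-k}y_{(i+s)},\qquad T_k:=T_k^0.$$

The same definition applies to samples of other sizes. Note that $T^s_k(-f,x)=-T_k^{-s}(f,x)$. If $x$ and $\tilde x$ differ in at most $m$ places and $|s|+m\le k$, comparing order statistics gives

$$T_k^{s-m}(f,x)\le T_k^s(f,\tilde x)\le T_k^{s+m}(f,x).\tag{2}$$

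## 3 Uniform mean estimation via trimmed means

**Problem 1.** Given $\mathcal F,n,\alpha,\varepsilon$, find estimators $(E_f)_{f\in\mathcal F}$ such that, for every compatible $P$ and every $\varepsilon$-contaminated sample from $P$,

$$\mathbb P\Big\{\sup_{f\in\mathcal F}|E_f-Pf|\le\Phi_P\Big\}\ge1-\alpha,$$

with $\Phi_P$ as small as possible.

### 3.1 Relevant parameters

For $M\in(0,\infty]$, define

$$\beta(M):=\sup_{g\in\mathcal G}P\Big(|g|-\frac M2\Big)_+,\qquad r_n(M):=\mathsf{Emp}_n(\tau_M\circ\mathcal F^o)+2\beta(M).$$

For $\theta>0$, the *truncated complexity* is

$$\mathsf{Trunc}_n(\theta):=\inf\{r_n(M):\ M\in(0,\infty],\ r_n(M)\le\theta M\}.$$

Taking $M=\infty$ shows that $\mathsf{Trunc}_n(\theta)\le\mathsf{Emp}_n(\mathcal F)$.

For $1\le p<\infty$, let $\gamma_p(0):=0$ and, for $\varepsilon>0$,

$$\gamma_p(\varepsilon):=\frac{\big[(2\varepsilon)^{1-p}+(1-2\varepsilon)^{1-p}\big]^{-1/p}}{1-2\varepsilon}.$$

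Thus $\gamma_2(\varepsilon)=\sqrt{2\varepsilon/(1-2\varepsilon)}$. In general, for $\varepsilon>0$,

$$\frac12\le\frac{\gamma_p(\varepsilon)}{(2\varepsilon)^{1-1/p}(1-2\varepsilon)^{-1/p}}\le2.\tag{3}$$

The fluctuation and contamination terms are

$$\mathsf{Fl}:=\inf_{1\le q\le2}\nu_q\Big(\frac tn\Big)^{1-\frac1q},\qquad\mathsf{Ct}(\varepsilon):=\inf_{p\ge1}\gamma_p(\varepsilon)\nu_p.$$

### 3.2 Trimming level selection

Let $n':=\lfloor n/2\rfloor$ and $k_0:=6m+\lceil4t\rceil$. If $k_0>n'/4$, no selection is needed. We let $E_f$ be the trimmed mean of the whole sample at level $m+\lfloor N/3\rfloor$.

Otherwise, let $x'$ and $x''$ be the first and second blocks of $n'$ observations. Let $\mathcal K$ consist of the numbers $k_0,2k_0,4k_0,\dots$ that are at most $n'/4$.

1. For $k\in\mathcal K$, measure the disagreement between the halves by
$$V(k):=\max_{s=\pm2m}\ \sup_{f\in\mathcal F}|T_k^s(f,x')-T_k(f,x'')|.$$
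2. Let $\rho(k)$ be the least $\rho\in[V(k),\infty]$ such that
$$\sup_{f\in\mathcal F}|T_l(f,x')-T_k(f,x')|\le V(l)+\rho\quad\text{for all }l\in\mathcal K\text{ with }l\le k.$$
3. Let $\hat k$ be the smallest minimizer of $\rho$, and set $E_f:=T_{\hat k}(f,x')$.

This is a rule of Goldenshluger–Lepski type [9]. The penalty $V$ is a robust form of the maximum discrepancy of [3].

**Theorem 3.1** (Proof in §5.3). *If $N\ge8t$, these estimators solve Problem 1 with*

$$\Phi_P=C\left(\frac{\mathsf{Trunc}_n\big(\frac{1-2\varepsilon}{1000}\big)}{1-2\varepsilon}+\mathsf{Fl}+\mathsf{Ct}(\varepsilon)\right).$$

By (3), each term is at most an absolute constant times its counterpart in (1). The condition $N\ge8t$ is that of [18] up to a numerical factor. The theorem remains informative when $\mathsf{Emp}_n(\mathcal F)=\infty$.

**Example 1** (Finite classes). Let $d=\ln(2\#\mathcal F)$, $q\in(1,2]$ and $M=\nu_q(n/d)^{1/q}$. The truncated functions have variance at most $M^2d/n$, and $\beta(M)\le2Md/n$. Bernstein's maximal inequality [4, Chapter 2] gives $r_n(M)\le7Md/n$. Hence

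$$\mathsf{Trunc}_n(\theta)\le7\nu_q(d/n)^{1-1/q}\qquad\text{if }7d\le\theta n.$$

In contrast, $\mathsf{Emp}_n$ can be as large as $e^{-1}\nu_q(\#\mathcal F)^{1/q}n^{-1+1/q}$. To see this, take the coordinates of a vector that is a uniformly random signed basis vector with probability $1/n$ and zero otherwise.

### 3.3 Exact constants

We next consider a fixed trimming level, which may exceed $m$ only slightly.

**Theorem 3.2** (Proof in §5.2). *Let $j$ be an integer with $2t\le j\le N/3$. Put $k=m+j$ and $\phi=k/n$. Then $T_k$ solves Problem 1 with*

$$\Phi_P=\Big(1+64\sqrt{\tfrac tj}\Big)\left(\frac{\mathsf{Trunc}_n\big(\frac j{18n}\big)+\sqrt2\,\mathsf{Fl}\cdot\mathbf 1\{\phi<\frac14\}}{1-2\phi}+\mathsf{Ct}(\phi)\right).$$

*In particular, the bound holds with $\mathsf{Emp}_n(\mathcal F)$ in place of the truncated complexity.*

To state the converse, fix $p$ and $\mathcal E,\nu>0$. Let $\mathcal R_n$ be the infimum of all $\Phi$ such that, for every class $\mathcal F$, some estimators achieve $\Phi_P\le\Phi$ for all compatible $P$ with $\mathsf{Emp}_n(\mathcal F)\le\mathcal E$ and $\nu_p\le\nu$. These estimators may use $p$, $\mathcal E$ and $\nu$.

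**Theorem 3.3** (Proof in Appendix B). *Let $\alpha<1/4$, $\varepsilon>0$ and $\mathcal E>\mathcal E_0:=\frac{\gamma_p(\varepsilon)}{\gamma_2(\varepsilon)}\frac\nu{\sqrt n}$. Then*

$$\mathcal R_n\ge\frac{\mathcal E-\mathcal E_0}{1-2\varepsilon}+\gamma_p(\varepsilon)\,\nu.$$

**Corollary 3.4.** *Fix $p>1$, and let $\alpha,\varepsilon,\mathcal E,\nu$ vary with $n$ subject to the hypotheses of Theorem 3.3. Assume $t=o(m\wedge N)$. If $p>2$, assume also that $\nu\sqrt{t/n}=o(\mathcal E+\gamma_p(\varepsilon)\nu)$. Then*

$$\mathcal R_n=(1+o(1))\Big(\frac{\mathcal E}{1-2\varepsilon}+\gamma_p(\varepsilon)\,\nu\Big).$$

*This value is attained by a trimmed mean that does not use $p$, $\mathcal E$ or $\nu$.*

*Proof.* Apply Theorem 3.2 with $j=\lceil\sqrt{t(m\wedge N)}\rceil$. Then $t/j\to0$, $\phi\sim\varepsilon$ and $1-2\phi\sim1-2\varepsilon$. The term $\mathsf{Fl}\le\nu(t/n)^{1-1/(p\wedge2)}$ is negligible, by (3) if $p\le2$ and by assumption otherwise. In the lower bound,

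$$\frac{\mathcal E_0}{1-2\varepsilon}=\frac{\gamma_p(\varepsilon)\nu}{\sqrt{2mN/n}}=o(\gamma_p(\varepsilon)\nu).\qquad\square$$

For fixed $\varepsilon\in(0,1/2)$, both growth conditions reduce to $\ln(1/\alpha)=o(n)$. For small $\varepsilon$, the coefficient of $\mathsf{Emp}_n$ drops from $6144$ in (1) to nearly $1$.

**Remark 1** (Scope). Theorems 3.1 and 3.2 use different trimming levels, and the constant in Theorem 3.1 is not sharp. Theorem 3.3 concerns the worst class, and we do not claim that $\mathsf{Trunc}_n$ is optimal for each individual class. As in [18], the estimators use $\alpha$ and $\varepsilon$. The selection rule involves suprema over $\mathcal F$ and need not be efficiently computable.

## 4 Vector mean estimation via trimmed means

Let $X$ have mean $\mu$ in a separable reflexive Banach space, and let $\mathcal F$ be the dual unit ball. Following [18], let $\hat\mu$ minimize $z\mapsto\sup_f|E_f-f(z)|$. The triangle inequality gives

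$$\|\hat\mu-\mu\|\le2\sup_{f\in\mathcal F}|E_f-Pf|.\tag{4}$$

Thus Theorems 3.1 and 3.2 give vector estimators with error $2\Phi_P$. Probabilities in this section are inner probabilities.

**Theorem 4.1** (Proof in Appendix C). *Let $X$ be a nonconstant random vector in a separable Hilbert space, with $\mathbb E\|X\|^q<\infty$ for some $q\in(1,2]$. Set*

$$d_q:=\frac{(\mathbb E\|X-\mu\|^q)^{2/q}}{\nu_q^2}.$$

*If $N\ge8t\vee10^4d_q$, the estimator obtained from Theorem 3.1 satisfies, with probability at least $1-\alpha$,*

$$\|\hat\mu-\mu\|\le C\left(\frac{\nu_q}{1-2\varepsilon}\Big(\frac{d_q}n\Big)^{1-\frac1q}+\mathsf{Fl}+\mathsf{Ct}(\varepsilon)\right).$$

In $\mathbb R^D$, averaging over directions gives $d_q\le2D$. The theorem therefore replaces the dimension in the minimax rate of [7] by an effective dimension. The estimator uses none of $q$, $\nu_q$ and $d_q$.

The fixed trimming level of [18] does not give the underlying uniform bound. Let $X\in\mathbb R^D$ be a uniformly random signed basis vector with probability $\lambda/n$, and zero otherwise. Then $\nu_q=(\lambda/n)^{1/q}D^{-1/2}$ and $d_q=D$.

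Fix $k$, then a large $\lambda$, and let $D$ and $n$ grow. With probability close to one, there are more than $k$ nonzero observations, all on distinct axes. Along the normalized sum of $k+1$ of them, $T_k\ge1/(n\sqrt{k+1})$. This is of order $\nu_q\sqrt D\,n^{-1+1/q}$, which exceeds our rate by a factor $D^{1/q-1/2}$.

The factor 2 in (4) cannot be improved for general norms.

**Proposition 4.2** (Proof in Appendix B). *Fix an integer $L\ge3$, numbers $\alpha<1/L<\varepsilon$, and $p<\infty$, $\eta>0$. For all large $n$ there is a finite-dimensional normed space with the following property. Every estimator with values in that space has error at least $2-2/L-\eta$, with probability greater than $\alpha$, on some $\varepsilon$-contaminated sample from some $P$ with $\mathsf{Emp}_n\le1+\eta$ and $\nu_p\le\eta$.*

## 5 Proofs

We may assume that $\mathcal F$ is countable. We may also assume $\nu_1>0$, since otherwise our estimators are almost surely exact. The infima in the bounds are deterministic, so it suffices to prove the bounds for fixed parameters at which they are finite.

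### 5.1 Trimming and truncation: a master theorem

As in [16, 18], we count large values and then compare trimming with truncation. To avoid the constants lost in symmetrization, we use the following comparison.

**Lemma 5.1** (Comparison lemma; proof in Appendix A). *Let $\mathcal H\subset L^1(P)$ be countable. Let $\psi:\mathbb R\to\mathbb R$ be bounded and nondecreasing, with both $\psi$ and $e^\psi$ $L$-Lipschitz. Then*

$$\ln\mathbb E\exp\Big(\sup_{h\in\mathcal H}\sum_{i=1}^n\psi(h(X_i))\Big)\le L\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^nh(X_i)+n\sup_{h\in\mathcal H}P\big(e^{\psi(h)}-1-Lh\big).$$

Its proof replaces one coordinate at a time, as in the contraction principle of [13]. Vitale's inequality [20] is a Gaussian analogue.

**Theorem 5.2** (Master theorem). *Let $j\ge2t$ be real, let $\nu_p<\infty$, and let $M\in(0,\infty]$. Suppose that $r:=r_n(M)$ is finite and $18nr\le jM$. Put*

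$$b:=M\wedge\frac{12n}j\Big(r+\nu_p\Big(\frac jn\Big)^{1-\frac1p}\Big).$$

*Then*

$$12n\,(r+\beta(b))\le jb.\tag{5}$$

*Fix $a\in[-b,b]$ and $\delta>0$, and let $\sigma^2:=\sup_{g\in\mathcal G}P(\tau_{a,b}(g)-a_+)^2$. With probability at least $1-2e^{-t}$,*

$$\sup_{g\in\mathcal G}\#\{i:g(X_i)>b\}\le j,\tag{6}$$

$$\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\tau_{a,b}(g(X_i))\le\sup_{g\in\mathcal G}P\tau_{a,b}(g)+e^\delta r+\sigma\sqrt{\frac{2e^\delta t}n}+\frac{bt}{\delta n}.\tag{7}$$

*Moreover,*

$$\sigma\sqrt{t/n}\le\mathsf{Fl}+bt/n.\tag{8}$$

*Proof.* If $b=M$, then $\beta(b)\le r/2$, which gives (5). Otherwise $b/2\ge\nu_p(n/j)^{1/p}$. In that case $\beta(b)\le\nu_p^p(b/2)^{1-p}\le\nu_p(j/n)^{1-1/p}$, and (5) again follows.

Apply Lemma 5.1 to $\mathcal H=\tau_M\circ\mathcal G$. Since $Pg=0$ for $g\in\mathcal G$, every $h\in\mathcal H$ satisfies $|Ph|\le\beta(M)$. Suppose $\psi$ is as in the lemma and $\psi\circ\tau_M=\psi$. Markov's inequality shows that, with probability at least $1-e^{-t}$,

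$$\sup_g\sum_i\psi(g(X_i))\le t+Lnr+n\sup_gP\big(e^{\psi(g)}-1\big).\tag{9}$$

For (6), take $\psi=(2/b)\tau_{b/2,b}-1$ and $L=2e/b$. This function has values in $[0,1]$ and equals $1$ above $b$. Also, $P(e^{\psi(g)}-1)\le(e-1)P\psi(g)\le2e\beta(b)/b$. By (5), the right side of (9) is at most

$$t+\frac{6n(r+\beta(b))}b\le t+\frac j2\le j.$$

For (7), take $\psi=\lambda(\tau_{a,b}-a_+)$ with $0<\lambda\le\delta/b$. Then $\psi\le\delta$, so we may take $L=\lambda e^\delta$, and $e^\psi-1\le\psi+e^\delta\psi^2/2$. Dividing (9) by $\lambda n$ bounds the left side of (7) by

$$\sup_gP\tau_{a,b}(g)+e^\delta r+\frac{e^\delta\lambda\sigma^2}2+\frac t{\lambda n}.$$

The choice $1/\lambda=b/\delta+\sigma\sqrt{e^\delta n/(2t)}$ gives (7).

Finally, $|\tau_{a,b}(y)-a_+|\le|y|\wedge b$. Hence, for $q\in[1,2]$,

$$\frac{\sigma^2t}n\le\frac{\nu_q^qb^{2-q}t}n=\Big(\nu_q(t/n)^{1-1/q}\Big)^q\Big(\frac{bt}n\Big)^{2-q},$$

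which implies (8). $\square$

We will combine this theorem with a deterministic fact. If at most $k-s$ of the values $g(X_i)$ exceed $b$, then

$$(n-2k)\,T_k^s(g,X_{1:n})\le\sum_{i=1}^n\tau_{a,b}(g(X_i))-2ka.\tag{10}$$

Indeed, $\tau_{a,b}$ decreases none of the retained values, and each of the $2k$ discarded values contributes at least $a$ to the sum.

### 5.2 Bounds for a fixed trimming level

The constant $\gamma_p$ comes from a classical moment problem.

**Lemma 5.3** (Moment lemma; proof in Appendix A). *Let $\pi\in(0,1)$, $\nu>0$ and $B=\gamma_p(\pi/2)\nu$. There is $a^*\le B$, with $a^*\ge0$ when $\pi\ge1/2$, such that every centered $\xi$ with $\|\xi\|_{L^p}\le\nu$ satisfies*

$$\mathbb E(a^*-\xi)_+-\pi a^*\le(1-\pi)B.$$

*Proof of Theorem 3.2.* Fix $M$ and $p$ as in Theorem 5.2, with the corresponding $r$ and $b$. Set

$$\pi=2\phi,\qquad B=\gamma_p(\phi)\nu_p,\qquad R=r+(1-\pi)B,\qquad\delta=\sqrt{t/j}\le2^{-1/2}.$$

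**First step: the size of $b$.** Since $j\le N/3$, we have $j/n\le\pi\wedge(1-\pi)$. The definition of $\gamma_p$ then gives $\nu_p(j/n)^{1-1/p}\le2(1-\pi)B$. Therefore

$$bt/n\le24\delta^2R.\tag{11}$$

**Second step: the choice of $a$.** Take $a^*$ from Lemma 5.3 with $\nu=\nu_p$, and let $a=\tau_b(a^*)$. We claim that

$$P\tau_{a,b}(g)-\pi a\le(1-\pi)B\qquad(g\in\mathcal G).\tag{12}$$

If $a^*>b$, the left side equals $(1-\pi)b$, and $b<B$. Otherwise it is at most $J(a)$, where $J(u):=P(u-g)_+-\pi u$. If $a=a^*$, Lemma 5.3 applies directly. If $a^*<-b$, then (5) gives $P\{g\le-b\}\le2\beta(b)/b<\pi$. Thus $J$ decreases on $(-\infty,-b]$, and $J(a)\le J(a^*)$. This proves (12).

When $\phi\ge1/4$ we have $a\ge0$, so $0\le\tau_{a,b}(g)-a\le b$. By (12), $\sigma^2\le b(1-\pi)B$, and (11) gives $\sigma\sqrt{t/n}\le5\delta R$. For $\phi<1/4$ we use (8) and (11). In both cases,

$$\sigma\sqrt{t/n}\le\mathsf{Fl}\cdot\mathbf 1\{\phi<1/4\}+17\delta R.\tag{13}$$

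**Final step.** By (2), the estimation error is at most $\sup_{g\in\mathcal G}T_k^m(g,X_{1:n})$. On the event of Theorem 5.2, inequality (10) applies with $s=m$. Using (7), (11), (12) and $e^\delta\le1+2\delta$, we get

$$(1-\pi)\sup_gT_k^m(g,X_{1:n})\le(1+26\delta)R+\sqrt{2e^\delta}\,\sigma\sqrt{t/n}.$$

Now insert (13) and use $\sqrt{2e^\delta}\le\min\{\sqrt2(1+\delta),\,2.1\}$. The failure probability is $2e^{-t}\le\alpha$. $\square$

### 5.3 Bounds for the selected trimming level

*Proof of Theorem 3.1.* Suppose first that $k_0>n'/4$, which forces $m\vee t\ge n/132$. Theorem 3.2 applies with $j=\lfloor N/3\rfloor\ge N/4\ge2t$. Here $j/(18n)\ge(1-2\varepsilon)/72$ and $1-2\phi\ge(1-2\varepsilon)/3$, so it remains to bound $\mathsf{Ct}(\phi)$. If $m\ge n/132$, then (3) gives $\mathsf{Ct}(\phi)\le C\,\mathsf{Ct}(\varepsilon)$. Otherwise $t\ge n/132$, and $\mathsf{Ct}(\phi)\le C\nu_1\le C\,\mathsf{Fl}$.

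Assume from now on that $k_0\le n'/4$. Let $X'$ and $X''$ be the clean versions of $x'$ and $x''$. Fix $M$ with $r_n(M)$ finite and at most $M/1000$. Jensen's inequality gives $n'\mathsf{Emp}_{n'}\le n\,\mathsf{Emp}_n$ for any class, so $r:=r_{n'}(M)\le3r_n(M)$. We will bound the error by $C\Psi$, where

$$\Psi:=r+\mathsf{Fl}+\mathsf{Ct}(\varepsilon).$$

**First step: an oracle level.** Let $k_*$ be the smallest element of $\mathcal K$ with $k_*\ge36n'r/M$. It exists because $\max\mathcal K>n'/8$.

Since $k_0/n'\le33(m\vee t)/n$, we can choose $p$ with $\nu_p(k_0/n')^{1-1/p}\le C\Psi$. Let $b$ be given by Theorem 5.2 for this $p$, sample size $n'$ and $j=k_*/2$. Then

$$n'\beta(b)\le k_*b\le Cn'\Psi.\tag{14}$$

The first inequality follows from (5). The second follows from the definition of $b$ if $k_*=k_0$. If $k_*>k_0$, minimality gives $k_*b\le k_*M\le72n'r$.

Apply Theorem 5.2 to both clean halves, with $a=-b$ and $\delta=1$. Use $P\tau_b(g)\le\beta(b)$, $t\le k_*$, (8) and (14). We obtain an event $\Omega$ of probability at least $1-4e^{-t}$ on which, in each half and for all $g\in\mathcal G$,

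$$\#\{i:g(X_i)>b\}\le k_*/2,\qquad\sum_i\tau_b(g(X_i))\le Cn'\Psi.\tag{15}$$

Recall that $3m\le k_*/2$ and $k_*\le n'/4$. By (10), on $\Omega$ we have $|T^s_{k_*}(f,\cdot)-Pf|\le C\Psi$ on both clean halves, for all $f$ and all $|s|\le3m$. Then (2) gives

$$\sup_f|T_{k_*}(f,x')-Pf|\le C\Psi,\qquad V(k_*)\le C\Psi.\tag{16}$$

**Second step: errors at smaller levels are detected by $V$.** Fix $l\in\mathcal K$ with $l\le k_*$, and put

$$\Delta_l:=\sup_{g\in\mathcal G}T_l^m(g,X').$$

By (2), $\Delta_l$ bounds $\sup_f|T_l(f,x')-Pf|$. Also by (2), every $g\in\mathcal G$ satisfies

$$T_l^m(g,X')\le T_l^{2m}(g,x')\le V(l)+T_l(g,x'')\le V(l)+T_l^m(g,X'').\tag{17}$$

The two outer trimmed means involve only the clean halves, which are independent whatever the adversary does.

Fix $g$, and set $\xi_i=(g(X_i'')-b)_+$ and $H=8k_*b/l$. By (14), the sum $W=\sum_i\min\{\xi_i/H,1\}$ has mean at most $l/8$. Its terms are independent and lie in $[0,1]$, so

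$$\mathbb P\{W>l/2\}\le\exp\big((e-1)l/8-l/2\big)\le e^{-l/4}.$$

Suppose $W\le l/2$. Then at most $l/2\le l-m$ of the $\xi_i$ exceed $H$, and $T_l^m$ discards the corresponding observations. The retained $\xi_i$ therefore sum to at most $HW\le4k_*b$. Since $y\le\tau_b(y)+(y-b)_+$, on $\Omega\cap\{W\le l/2\}$ we have

$$(n'-2l)\,T_l^m(g,X'')\le\sum_i\tau_b(g(X_i''))+2lb+4k_*b\le Cn'\Psi.$$

Now condition on $X'$. Apply this bound and (17) along a sequence of functions $g$ for which $T_l^m(g,X')$ increases to $\Delta_l$. The events $\{T_l^m(g,X')>V(l)+C\Psi\}$ increase along the sequence, so

$$\mathbb P\big(\Omega\cap\{\Delta_l>V(l)+C\Psi\}\big)\le e^{-l/4}.$$

This also covers $\Delta_l=\infty$. Since $\sum_{l\in\mathcal K}e^{-l/4}\le2e^{-t}$, with probability at least $1-6e^{-t}=1-\alpha$ we have both (16) and

$$\sup_f|T_l(f,x')-Pf|\le V(l)+C\Psi\qquad(l\in\mathcal K,\ l\le k_*).\tag{18}$$

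**Final step: selection.** Inequalities (16) and (18) give $\rho(k_*)\le C\Psi$. Put $l=\hat k\wedge k_*$ and $k=\hat k\vee k_*$. By the definition of $\rho$ and the minimality of $\rho(\hat k)$,

$$\sup_f|T_{\hat k}(f,x')-T_{k_*}(f,x')|\le V(l)+\rho(k)\le\rho(l)+\rho(k)\le2\rho(k_*).$$

Together with (16), this proves the theorem. $\square$

## Appendix A. Proofs of the comparison and moment lemmata

*Proof of Lemma 5.1.* By scaling and monotone convergence, assume that $L=1$ and that $\mathcal H$ is finite. We first show that, for $c\le0$ and $y,y_0\in\mathbb R$,

$$e^{c+\psi(y)}\le e^{\psi(y_0)}+(c+y-y_0)_+.\tag{19}$$

This is clear if $c+\psi(y)\le\psi(y_0)$. Otherwise, there is $y_1\in(y_0,y]$ with $\psi(y_1)=c+\psi(y)$. The two Lipschitz conditions give $-c\le y-y_1$ and $e^{\psi(y_1)}-e^{\psi(y_0)}\le y_1-y_0$. These imply (19).

Let $\kappa=\max_hP(e^{\psi(h)}-1-h)$. We prove by induction on $n$ that, for all real offsets $(c_h)$,

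$$\ln\mathbb E\exp\max_h\Big(c_h+\sum_{i\le n}\psi(h(X_i))\Big)\le\mathbb E\max_h\Big(c_h+\sum_{i\le n}h(X_i)\Big)+n\kappa.\tag{20}$$

For $n=1$, subtract a constant so that $\max_hc_h=c_{h_0}=0$. By (19),

$$\max_he^{c_h+\psi(h(x))}\le e^{\psi(h_0(x))}-h_0(x)+\max_h(c_h+h(x)).$$

The positive part can be dropped because $h_0$ is included in the maximum. Integrating and using $\ln u\le u-1$ gives (20).

For the induction step, let $\mathbb E'$ integrate over $X_{1:n-1}$ and $\mathbb E''$ over $X_n$. Put

$$Z=\max_h\Big(c_h+\sum_{i<n}\psi(h(X_i))+h(X_n)\Big),\qquad z=\ln\mathbb E'e^Z.$$

The case $n=1$, applied given $X_{1:n-1}$, bounds the left side of (20) by $\kappa+\ln\mathbb E'e^{\mathbb E''Z}$. Jensen's inequality gives $\mathbb E'e^{\mathbb E''(Z-z)}\le\mathbb E e^{Z-z}=1$, so this is at most $\kappa+\mathbb E''z$. The induction hypothesis with offsets $c_h+h(X_n)$ bounds $z$ and yields (20). $\square$

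*Proof of Lemma 5.3.* Let $\xi^*$ equal $B$ with probability $1-\pi$ and $-A$ with probability $\pi$, where $A=(1-\pi)B/\pi$. This variable is centered and has $L^p$ norm $\nu$. The tangents to $|x|^p$ at $-A$ and $B$ meet at

$$a^*=\frac{(p-1)(B^p-A^p)}{p(B^{p-1}+A^{p-1})}\in[-A,B],$$

which is nonnegative when $\pi\ge1/2$.

The maximum of the two tangents has the form $\ell(x)+\kappa(a^*-x)_+$, with $\ell$ affine and $\kappa>0$. It is at most $|x|^p$, with equality at $-A$ and $B$. Hence

$$\ell(0)+\kappa\,\mathbb E(a^*-\xi)_+\le\nu^p=\mathbb E|\xi^*|^p=\ell(0)+\kappa\pi(a^*+A).$$

Since $\pi A=(1-\pi)B$, the lemma follows. $\square$

## Appendix B. Lower bounds

In both constructions, $U$ is uniform on $\{1,\dots,K\}$, and $\mathcal S$ is the family of $n$-element subsets of this set. Given independent copies $U_1,\dots,U_n$, let $S^*$ be the first member of $\mathcal S$, in a fixed order, that contains them all. We choose $K$ large after fixing the other parameters.

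*Proof of Theorem 3.3.* Let $Y$ be a Bernoulli variable with mean $1-2\varepsilon$, independent of $U$. A direct computation gives $\|Y-\mathbb EY\|_{L^p}=2\varepsilon/\gamma_p(\varepsilon)$. Choose

$$0<a<\frac{\gamma_p(\varepsilon)\nu}{2\varepsilon},\qquad0<c<\frac{\mathcal E-\mathcal E_0}{1-2\varepsilon},$$

and define

$$G_S=c\big(1-Y\mathbf 1\{U\in S\}\big)+a(1-Y)\qquad(S\in\mathcal S).$$

For $\zeta\in\{-1,1\}^{\mathcal S}$, let $P_\zeta$ be the law of $(\zeta_SG_S)_{S\in\mathcal S}$. Let $\mathcal F$ be the class of coordinate functions. With $\bar Y$ the sample mean of $Y$, every $P_\zeta$ satisfies

$$\mathsf{Emp}_n\le c\Big(\mathbb E\bar Y+\frac nK\Big)+a\,\mathbb E|\bar Y-\mathbb EY|\le c(1-2\varepsilon)+\frac{cn}K+\mathcal E_0,$$

$$\nu_p\le\frac{2\varepsilon a}{\gamma_p(\varepsilon)}+2c\Big(\frac nK\Big)^{1/p}.$$

For large $K$, these bounds are at most $\mathcal E$ and $\nu$.

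A binomial variable with integer mean has that mean as a median [12]. So the event $\{\sum_iY_i\ge N\}$ has probability at least $1/2$. On this event, coordinate $S^*$ vanishes except at the at most $2m$ indices with $Y_i=0$.

The adversary splits these indices into two sets of size at most $m$, by a rule that ignores $\zeta$. It writes $c+a$ in coordinate $S^*$ on the first set and $-(c+a)$ on the second. Whatever $\zeta_{S^*}$ is, only one of the two sets is changed.

Draw $\zeta$ uniformly. Given all $(U_i,Y_i)$ and the other signs, the contaminated sample does not depend on $\zeta_{S^*}$. The two possible means of coordinate $S^*$ are opposite, and have absolute value at least $c(1-n/K)+2\varepsilon a$. Any estimator therefore errs by at least this amount with probability at least $1/4>\alpha$. The same then holds for some fixed $\zeta$.

Let $K\to\infty$, and then let $a$ and $c$ tend to their upper limits. $\square$

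*Proof of Proposition 4.2.* We combine the preceding argument with a simplex configuration, an idea used for the Euclidean contamination term in [10]. Let $\mathbb V=\{x\in\mathbb R^L:\sum_lx_l=0\}$, and equip $\mathbb V^{\mathcal S}$ with the maximum norm over all coordinates. Define points of $\mathbb V$ by

$$w_l=\tfrac2L\mathbf 1-2e_l,\qquad v_l=(L-2)\big(e_l-\tfrac1L\mathbf 1\big).$$

Let $Y$ be uniform on $\{1,\dots,L\}$ and independent of $U$. For $\zeta\in\{1,\dots,L\}^{\mathcal S}$, let block $S$ of $X$ equal $v_Y$ if $U\in S$ and $Y\ne\zeta_S$, and $w_{\zeta_S}$ otherwise. As $K\to\infty$, the mean of block $S$ tends to $w_{\zeta_S}$, uniformly in $S$ and $\zeta$. Also $\nu_p\to0$, because the dual ball is the convex hull of the signed coordinate functions.

For $y\ne l$, the vector $v_y-w_l$ has entry $1$ at $l$, entry $L-3$ at $y$, and entry $-1$ elsewhere. With $n_y=\#\{i:Y_i=y\}$, it follows that

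$$\limsup_{K\to\infty}\mathsf{Emp}_n\le\mathbb E\max\Big\{1,\ (L-3)\max_y\frac{n_y}n\Big\}.$$

The right side tends to $1$ as $n\to\infty$.

The event $\{\max_yn_y\le m\}$ has probability tending to one. On it, the adversary sets block $S^*$ of the $i$th observation to $v_{Y_i}$ for every $i$. This changes at most $m$ observations and removes all dependence on $\zeta_{S^*}$.

Block $S^*$ of the estimate lies in $\mathbb V$, so it has a nonnegative coordinate $l$. For uniform $\zeta$, we have $\zeta_{S^*}=l$ with conditional probability $1/L>\alpha$. In that case the error is at least $2-2/L-\eta$ once $K$ is large. $\square$

## Appendix C. Details on vector mean estimation

*Proof of Theorem 4.1.* Put $d=d_q$, $M=\nu_q(n/d)^{1/q}$, $\xi=X-\mu$ and $A=\{\|\xi\|\le M\sqrt d\}$. Then $\mathbb E\|\xi\|^q=(M\sqrt d)^q\,d/n$. Consequently,

$$P(A^c)\le\frac dn,\qquad\mathbb E\|\xi\|^2\mathbf 1_A\le\frac{M^2d^2}n.$$

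Write $\tau_M(f(\xi))=\tau_M(f(\xi\mathbf 1_A))+\tau_M(f(\xi))\mathbf 1_{A^c}$. Apply symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12] to the first part; each costs a factor 2. With independent random signs $\epsilon_i$,

$$\mathsf{Emp}_n(\tau_M\circ\mathcal F^o)\le4\,\mathbb E\Big\|\frac1n\sum_i\epsilon_i\xi_i\mathbf 1_{A_i}\Big\|+2MP(A^c)\le\frac{6Md}n.$$

Also $\beta(M)\le\nu_q^q(M/2)^{1-q}\le2Md/n$. Thus

$$r_n(M)\le\frac{10Md}n=10\,\nu_q\Big(\frac dn\Big)^{1-1/q}.$$

Since $N\ge10^4d$, this is at most $(1-2\varepsilon)M/1000$. Theorem 3.1 and (4) complete the proof. $\square$
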